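# THE MORSE INDEX OF LIMIT POINTS OF NONLINEAR LAGRANGIAN METHODS WITH DEFINABLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the choice of a nonlinear Lagrangian affects the limits of its local minimizers when no constraint qualification is assumed and the parameters of the $q$ constraints tend to infinity at unrelated rates. The objective is positive and $C^{1,1}$. The constraints are continuous and definable in a polynomially bounded o-minimal structure (for instance, semialgebraic), and their weighted violations are combined by a monotone norm, or a slightly more general gauge, $N$. We attach an integer $\iota(N)$ to $N$ and show that, along a fixed finite partition of the feasible set into manifolds, every feasible limit point is stationary with Morse index at most $\iota(N)$. For definable $N$ this bound is sharp for polynomial problems, whatever partition is used. It equals $0$ for the Lagrangians of finite order $k$ and $q-1$ for the minimax Lagrangian. For definable $N$ and a suitable partition, the rays of parameters that lead to index $r$ or more at a given point have codimension at least $r$. Finally, index $0$ persists if $k$ grows more slowly than every power of the smallest parameter, and no fixed power is admissible for all polynomial problems.

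**Key words.** nonlinear Lagrangian, minimax penalty, second order necessary condition, Morse index, o-minimal structure, stratification

**AMS subject classifications.** 90C30, 90C46, 49J52, 14P10

## 1. Introduction

Penalty methods replace a constrained problem by a sequence of unconstrained ones, and one would like the limits of the resulting local minimizers to satisfy second order necessary conditions. Results of this type go back to [4]. Nonlinear Lagrangians [16] combine the objective $f$ and the weighted constraints $d_jg_j$ through an increasing function. In [18], Yang and Huang analyzed the classes

$$L^k(x,d)=\Big(f(x)^k+\sum_{j=1}^q d_j^k\,g_j^+(x)^k\Big)^{1/k},\quad 0<k<\infty,\qquad L^\infty(x,d)=\max\{f(x),d_1g_1(x),\dots,d_qg_q(x)\},$$

where $d_1,\dots,d_q$ tend to infinity at arbitrary rates. Under linear independence of the active gradients, they reached the same conclusion for all of them: limit points satisfy the second order condition on the tangent subspace.

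This raises the question whether the choice of the Lagrangian is really immaterial, or whether its effect is hidden by the independence assumption. Without that assumption multipliers need not exist. We therefore measure second order behavior geometrically, by the Morse index of $f$ along a finite partition of the feasible set into manifolds. The partition must be fixed before the objective and the parameters are chosen.

Our first goal is to determine the worst index. We allow the weighted violations to be combined by any gauge $N$ for which $\ell(z)=\log N(\exp z)$ is convex. Let $\iota(N)$ be the largest number of directions in which the curvature of $\ell$ can be arbitrarily large at the same time. For continuous constraints definable in a polynomially bounded o-minimal structure, we prove that the index of a limit point is at most $\iota(N)$. If $N$ is definable, no partition gives a better bound, even for polynomial problems. Thus the classes of [18] lie at opposite extremes. Every $L^k$ with $k<\infty$ yields index $0$, whereas strict local minimizers of $L^\infty$ can converge to nondegenerate saddle points of index $q-1$, even under the Mangasarian–Fromovitz condition.

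Our second goal is to find out how the parameters can prevent this loss. For definable $N$ and a suitable partition, we show that the rays $d=\rho w$ producing index at least $r$ at a given point have codimension at least $r$. We also let the order $k$ grow with $d$; the approximation of $L^\infty$ by functions of high order is the device used in the appendix of [18]. Index $0$ is guaranteed if $k$ grows more slowly than every power of $\min_jd_j$. Both results are sharp.

Second order convergence of penalty and augmented Lagrangian methods is now known under constraint qualifications much weaker than linear independence [1, 2], and sequential second order conditions are available without any [2, 10]. The example in [9] shows that barrier methods may miss the second order condition on the critical cone; the failure studied here occurs on the tangent subspace itself. The index estimates in [3] concern classical Lagrangians at genuine local minimizers, which our saddle points are not.

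On the geometric side, it was proved in [5] that small positive relaxations of differentiable definable constraints satisfy the Mangasarian–Fromovitz condition. Stratified first order conditions for limits of one-parameter definable families were obtained in [17]. Our partition comes from a wing argument of the kind used for Verdier and Thom stratifications [12], and for analytic data closely related maps are supplied by [14]. We regard the partition and the first order conclusion as tools. What is new, to our knowledge, is the exact dependence of the second order conclusion on the Lagrangian and its parameters. All our statements concern exact local minimizers.

The paper is arranged as follows. In section 2, we define and compute $\iota(N)$. In section 3, we construct the partition. In section 4, we prove the upper and lower bounds on the index. In section 5, we treat rays of parameters and growing orders. One geometric proposition is proved in the appendix.

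## 2. Nonlinear Lagrangians and their index

We deal with the problem

$$\text{(P)}\qquad \inf\ f(x)\quad\text{s.t.}\quad x\in R^p,\quad g_j(x)\le0,\ j=1,\dots,q,$$

whose feasible set is denoted by $X_0$. Unless stated otherwise, we assume the following.

**(H1)** The function $f:R^p\to(0,\infty)$ is $C^{1,1}$, that is, it has a locally Lipschitz gradient.

**(H2)** The functions $g_j:R^p\to R$ are continuous and definable in a fixed polynomially bounded o-minimal expansion of the real field.

The reader may take "definable" to mean semialgebraic. The objective need not be definable. We write $\partial^2f(x)$ for the generalized Hessian [11], the convex hull of the limits of Hessians of $f$ at $x$. This mapping is locally bounded and has a closed graph.

Quotients, $\exp$, $\log$, inequalities, and positive parts of vectors are taken componentwise, and $\odot$ is the componentwise product. We put $\mathbf 1=(1,\dots,1)$, $\underline d=\min_jd_j$, and $J^+(x)=\{j:g_j(x)>0\}$. The unit simplex of $R^q$ is $\Delta$.

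**Definition 2.1.** *A gauge is a continuous, increasing function $N:R^q_+\to R_+$, positively homogeneous of degree one and positive away from $0$, such that $\ell(z)=\log N(\exp z)$ is convex on $R^q$.*

Examples are $\|\cdot\|_k$, $0<k\le\infty$, and all monotone norms. For the latter, convexity of $\ell$ follows from $\sqrt{y\odot y'}\le(\lambda y+y'/\lambda)/2$, $\lambda>0$. The function $\ell$ is increasing and satisfies

$$\ell(z+\sigma\mathbf 1)=\ell(z)+\sigma.\tag{1}$$

Hence it is $1$-Lipschitz for the maximum norm, and its subgradients lie in $\Delta$.

For a gauge $N$ and $0<k\le\infty$, let

$$L_{N,k}(x,d)=\big(f(x)^k+N(d\odot g^+(x))^k\big)^{1/k},\qquad d>0,\tag{2}$$

with the maximum of the two terms when $k=\infty$. This is a nonlinear Lagrangian with properties (A) and (B) of [18], and $N=\|\cdot\|_k$ gives $L^k$.

**Definition 2.2.** *Let $\underline d_n\to\infty$. A point $x^*$ is attained by $L$ along $\{d_n\}$ if $x^*\in X_0$ and $x^*$ is the limit of local minimizers $x_n$ of $L(\cdot,d_n)$. It is attained by $L$ if this holds for some such $\{d_n\}$.*

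Feasibility of the limit is automatic if the values $L(x_n,d_n)$ are bounded. This is the case when $x_n$ is produced by descent from a fixed feasible point, as in [18], and it is the case in all our examples.

**Definition 2.3.** *Let $M\subset R^p$ be an embedded $C^2$ submanifold of dimension $m$, and let $\gamma$ be a local $C^2$ parametrization with $\gamma(s)=x^*$. The point $x^*$ is stationary on $M$ if $\nabla f(x^*)\perp T_{x^*}M$. It has index at most $r$ on $M$ if, in addition, for some $F\in\partial^2f(x^*)$ the form*

$$\mathcal H_F(a)=(D\gamma(s)a)^\top F\,D\gamma(s)a+\nabla f(x^*)^\top D^2\gamma(s)[a,a],\qquad a\in R^m,\tag{3}$$

*has at most $r$ negative eigenvalues.*

At a stationary point, (3) defines a form on $T_{x^*}M$ that does not depend on $\gamma$. For $f\in C^2$ it is the Hessian of $f|_M$. If $M$ is defined by active $C^2$ constraints with independent gradients, it is the Hessian of the classical Lagrangian on the tangent subspace.

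**Definition 2.4.** *Let $\kappa>0$. The function $\ell$ has a $(\kappa,r)$-contact at $z$ if there are $\theta\in R^q$ and an orthogonal projection $\Pi$ of rank $r$ such that*

$$\liminf_{\eta\to0}\ \frac{\ell(z+\eta)-\ell(z)-\theta^\top\eta-\kappa\|\Pi\eta\|^2}{\|\eta\|^2}\ge0.\tag{4}$$

*The index $\iota(N)$ is the largest $r$ such that, for every $\kappa>0$, $\ell$ has a $(\kappa,r)$-contact at some point.*

In (4), $\theta$ is a subgradient, so $\theta\in\Delta$, and (1) forces $\Pi\mathbf 1=0$. Thus $0\le\iota(N)\le q-1$.

Let $\ell_\lambda(u)=\min_z\{\ell(z)+\|z-u\|^2/(2\lambda)\}$ be the Moreau envelope [15]. It is convex and $C^{1,1}$, with $\nabla\ell_\lambda\in\Delta$ and $0\le\ell-\ell_\lambda\le\lambda/2$.

**Lemma 2.5.** *Suppose that $\ell$ has no $(\kappa,r+1)$-contact. Then, wherever $\nabla\ell_\lambda$ is differentiable, $\nabla^2\ell_\lambda$ has at most $r$ eigenvalues in $[2\kappa,\infty)$.*

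*Proof.* Let $A=\nabla^2\ell_\lambda(u)$, and let $z$ attain the minimum defining $\ell_\lambda(u)$. Then

$$\ell(z+\eta)-\ell(z)\ge\ell_\lambda(u+\eta)-\ell_\lambda(u)=\nabla\ell_\lambda(u)^\top\eta+\tfrac12\eta^\top A\eta+o(\|\eta\|^2).$$

If $A$ had $r+1$ eigenvalues in $[2\kappa,\infty)$, then $A\succeq2\kappa\Pi$ for a projection $\Pi$ of rank $r+1$. This would give a contact. □

**Proposition 2.6.**

(i) *$\iota(N)=0$ if and only if $\ell$ is differentiable with a globally Lipschitz gradient.*

(ii) *For $N=\|\cdot\|_k$, $0<k<\infty$, there is no $(k,1)$-contact, so $\iota(N)=0$. There is a $(k/(2q),q-1)$-contact at every multiple of $\mathbf 1$, with $\Pi$ the projection onto $\mathbf 1^\perp$.*

(iii) *If the gauge is $N(y)=\max_iw_i^\top y$ with finitely many $w_i\in R^q_+$, then*

$$\iota(N)=\max_{y>0}\ \dim\operatorname{conv}\{w_i:w_i^\top y=N(y)\}.$$

*Proof.* (i) A $K$-Lipschitz gradient excludes $(\kappa,1)$-contacts with $\kappa>K/2$. Conversely, if there is no $(\kappa,1)$-contact, then $\kappa\|\cdot\|^2-\ell_\lambda$ is convex by Lemma 2.5. Letting $\lambda\to0$, we see that $\ell$ and $\kappa\|\cdot\|^2-\ell$ are both convex. Hence $\nabla\ell$ is $2\kappa$-Lipschitz.

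(ii) Here $\nabla^2\ell=k(\operatorname{diag}\theta-\theta\theta^\top)\preceq kI$, where $\theta=\nabla\ell$. At multiples of $\mathbf 1$ this matrix equals $(k/q)\Pi$.

(iii) Denote the maximum by $r$. Let $y=\exp z$ attain it. The vectors $w_i\odot y/N(y)$, with $i$ active at $y$, are subgradients of $\ell$ at $z$, and their convex hull has dimension $r$. Take $\theta$ in its relative interior, and let $\Pi$ project onto its direction space. For some $\epsilon>0$,

$$\ell(z+\eta)\ge\ell(z)+\theta^\top\eta+\epsilon\|\Pi\eta\|.$$

This gives a $(\kappa,r)$-contact for every $\kappa$.

Now let $y=\exp z$ be arbitrary. Let $V$ be the space of those $\eta$ for which $w_i^\top(y\odot\eta)$ is the same for all active $i$. Its codimension is at most $r$. There is $\theta_0$ such that $N(y\odot(\mathbf 1+\eta))=N(y)(1+\theta_0^\top\eta)$ for small $\eta\in V$. Since $\|\eta-\log(\mathbf 1+\eta)\|_\infty\le\|\eta\|^2$ for small $\eta$, we obtain

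$$\ell(z+\eta)\le\ell(z)+\theta_0^\top\eta+\|\eta\|^2.$$

The range of a projection of rank $r+1$ contains a nonzero $\eta\in V$. Comparing with (4) along $\pm\eta$ shows that $\kappa\le1$ for every $(\kappa,r+1)$-contact. □

*Example 2.1.* By (iii), $\iota(\|\cdot\|_\infty)=q-1$, and the same holds for the sum of the $i$ largest components, $1\le i<q$. If the constraints are divided into $i$ groups and $N$ is the sum of the group maxima, then $\iota(N)=q-i$. So all values $0,\dots,q-1$ occur. By (i), the gauge $N(y)=(|y_1-y_2|^{3/2}+(y_1+y_2)^{3/2})^{2/3}$ has index $1$, although it is continuously differentiable away from $0$.

## 3. Regular partitions of the feasible set

In this section, we construct the partition along which the index will be measured. Some subdivision is needed even when $X_0$ is a line.

*Example 3.1.* Let $g(s,t)=t^2(s^2+t^2)$, so that $X_0=\{t=0\}$, and let $f=1+s/10-t$ near the origin. Let $\bar x$ minimize $s/10-t$ over the compact set $\{g\le1,\ |s|\le1\}$. The value at $(0,1)$ is $-1$, while $t<0.8$ when $|s|=1$. Hence $|\bar s|<1$ and $g(\bar x)=1$. By homogeneity, for small $\epsilon>0$ the point $\epsilon\bar x$ is a local minimizer of $f$ on $\{g\le\epsilon^4\}$. It is therefore a local minimizer of $L^\infty(\cdot,d)$ for $d=f(\epsilon\bar x)/\epsilon^4$. Thus the origin is attained, although it is not stationary on $X_0$.

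We use the following facts from [7, 8, 13].

**(O1)** Given finitely many definable sets and functions, the space has a finite partition into $C^2$ cells, compatible with the sets, on which the functions are $C^2$. A cell of dimension $m$ is an embedded submanifold, and a coordinate projection maps it diffeomorphically onto an open subset of $R^m$. We call the inverse its *chart*. The nonempty fibers of a cell in $R^q\times R^p$ over $R^q$ are cells of a common dimension.

**(O2)** Definable families of nonempty sets have definable selections. Definable functions of one variable have one-sided limits in $[-\infty,\infty]$. Taking the closure does not increase dimension, and a definable subset of a cell with empty relative interior has smaller dimension than the cell. The dimension of a fiber is a definable function of the base point. A definable family of sets of dimension $i$ over a base of dimension $j$ has dimension $i+j$.

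**(O3)** If $u(s,t)$ is definable, there are finitely many real numbers $\alpha$, with $t^\alpha$ definable, having the following property. For each $s$, either $u(s,t)=0$ for small $t>0$, or $u(s,t)/t^\alpha$ has a finite nonzero limit as $t\downarrow0$ for one of these $\alpha$ [13, Proposition 5.2].

Fix a cell decomposition of $R^p$ such that every $g_j$ is $C^2$ and has constant sign on each cell. Let $Z(x)$ be the cell containing $x$. For a $C^2$ map $u$ defined near $0$, put $\langle u\rangle=\|Du(0)\|+\|D^2u(0)\|$.

**Definition 3.1.** *Let $\gamma:U\subset R^m\to X_0$ be the chart of a cell contained in $X_0$. Let $x^*=\gamma(s)$, and put $\gamma_s(a,\sigma)=\gamma(s+a)$ for $(a,\sigma)\in R^m\times R$. A $C$-probe at $x\in R^p$ is a $C^2$ map $\Gamma$ from a neighborhood of $0\in R^m\times R$ into $Z(x)$ such that $\Gamma(0)=x$ and*

$$\langle\Gamma-\gamma_s\rangle\le C\|x-x^*\|,\tag{5}$$

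$$\langle\log(g_j\circ\Gamma)\rangle\le C,\qquad\partial_\sigma\log(g_j\circ\Gamma)(0)\ge1/C\qquad\forall j\in J^+(x).\tag{6}$$

*The point $x^*$ is regular for $\gamma$ if, for some $C>0$, every $x$ with $\|x-x^*\|<1/C$ has a $C$-probe.*

The variable $a$ moves $x$ almost parallel to the cell and changes the violations at a bounded relative rate. The variable $\sigma$ hardly moves $x$, but it increases all violations. The next result is proved in the appendix.

**Proposition 3.2.** *The points that are not regular form a definable set with empty interior in $\gamma(U)$. If the constraints, the decomposition, and the chart depend definably on a parameter, then so does this set.*

**Corollary 3.3.** *The set $X_0$ has a finite partition into definable $C^2$ manifolds, each of which is an open subset of a cell and consists of points that are regular for the chart of that cell.*

*Proof.* Decompose a definable set $A\subset X_0$ into cells. From each cell remove the relative closure of the set of points that are not regular. The removed points form a definable set of dimension less than $\dim A$. Start with $A=X_0$ and repeat. □

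We call such a partition *regular* and its members *strata*. It depends only on the constraints. The results below say nothing at strata of dimension $0$, but there are only finitely many such points.

## 4. The index of limit points

We first derive a second order condition at a local minimizer of (2). The smoothing and perturbation steps are adapted from the theory of viscosity solutions; see Jensen's lemma [6, Lemma A.3].

For nonempty $J\subset\{1,\dots,q\}$ and $u\in R^J$, let $\ell_J(u)=\log N(y)$, where $y_j=\exp u_j$ for $j\in J$ and $y_j=0$ otherwise. This function is convex and increasing and satisfies (1).

**Lemma 4.1.** *Suppose that $\ell$ has no $(\kappa,r+1)$-contact. Let $x$ be a local minimizer of $L_{N,k}(\cdot,d)$, let $\Gamma$ be a $C$-probe at $x$, and put $\phi=f\circ\Gamma$. Then there exist $\tau\ge0$, $F\in\partial^2f(x)$, and a subspace $V\subset\{(a,\sigma):|\sigma|\le C^2\|a\|\}$ with $\dim V\ge m-r$ such that*

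$$\tau\le C|\partial_\sigma\phi(0)|,\qquad\|\nabla\phi(0)\|\le C\tau,\tag{7}$$

$$(D\Gamma(0)\xi)^\top F\,D\Gamma(0)\xi+\nabla f(x)^\top D^2\Gamma(0)[\xi,\xi]\ge-\tau(C+2\kappa qC^2)\|\xi\|^2\quad\forall\xi\in V.\tag{8}$$

*If $J=J^+(x)$ is empty, then $\tau=0$. Otherwise, with $h=(\log(d_jg_j\circ\Gamma))_{j\in J}$,*

$$\nabla\phi(0)+\tau Dh(0)^\top\theta=0\quad\text{for some }\theta\in\partial\ell_J(h(0)).\tag{9}$$

*Proof.* We consider two cases.

*Case 1. $J\ne\emptyset$.* Since $\Gamma$ takes its values in $Z(x)$, we have $N(d\odot g^+(\Gamma(\xi)))=\exp\ell_J(h(\xi))$. Put $c_0=\ell_J(h(0))$. Choose a closed ball $B$ about $0$ such that, on a neighborhood of $B$, the origin minimizes $L_{N,k}(\Gamma(\cdot),d)$ and $\partial_\sigma h_j>0$ for all $j\in J$.

If $\xi\in B$ and $\ell_J(h(\xi))\le c_0$, then $\phi(\xi)\ge\phi(0)$. Otherwise a slight decrease of $\sigma$ would make both terms of (2) strictly smaller than they are at $x$. It follows that the minimizers over $B$ of

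$$\Theta_i(\xi)=\phi(\xi)+\|\xi\|^4+i\big([\ell_J(h(\xi))-c_0]^+\big)^3$$

lie in open balls $B_i$ about $0$ whose radii tend to $0$ as $i\to\infty$.

Extend $h$ by zeros to a map $\hat h$ with values in $R^q$, and consider

$$\tilde\Theta_i(\xi)=f(\Gamma(\xi)+\zeta')+\|\xi\|^4+i\big([\ell_\lambda(\hat h(\xi)+\zeta)-c_0]^+\big)^3.\tag{10}$$

This function converges to $\Theta_i$ uniformly on $B$ as

$$\lambda\to0,\qquad\zeta'\to0,\qquad\zeta_j\to0\ \ (j\in J),\qquad\zeta_j\to-\infty\ \ (j\notin J).$$

Choose $(\lambda_i,\zeta_i,\zeta_i')$ tending to these limits so fast that the minimizers of $\tilde\Theta_i$ over $B$ still lie in $B_i$. By the theorems of Rademacher and Fubini, we may also require that, for almost every $\xi\in B$, the map $\nabla f$ is differentiable at $\Gamma(\xi)+\zeta_i'$ and $\nabla\ell_{\lambda_i}$ is differentiable at $\hat h(\xi)+\zeta_i$.

For all $v$ in a small ball of radius at most $1/i$, the minimizers of $\tilde\Theta_i(\xi)-v^\top\xi$ over $B$ lie in $B_i$. For large $i$, the Lipschitz map $\nabla\tilde\Theta_i$ sends the set of all these minimizers onto that small ball, so this set is not null. Hence there are points $\xi_i\to0$, at which both differentiability properties hold, such that

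$$\nabla\tilde\Theta_i(\xi_i)\to0,\qquad\nabla^2\tilde\Theta_i(\xi_i)\succeq0.$$

Put $u_i=\hat h(\xi_i)+\zeta_i$ and

$$F_i=\nabla^2f(\Gamma(\xi_i)+\zeta_i'),\qquad\theta_i=\nabla\ell_{\lambda_i}(u_i),\qquad A_i=\nabla^2\ell_{\lambda_i}(u_i),$$

$$\nu_i=D\hat h(\xi_i)^\top\theta_i,\qquad\tau_i=3i\big([\ell_{\lambda_i}(u_i)-c_0]^+\big)^2.$$

Along a subsequence, $F_i\to F\in\partial^2f(x)$ and $\theta_i\to\theta\in\Delta$. Passing to the limit in $\ell_{\lambda_i}(u_i+\eta)-\ell_{\lambda_i}(u_i)\ge\theta_i^\top\eta$ gives

$$\ell_J(h(0)+\eta_J)-c_0\ge\theta^\top\eta\qquad\forall\eta\in R^q.$$

So $\theta$ vanishes outside $J$ and may be regarded as an element of $\partial\ell_J(h(0))$.

By (6), the limit $\nu=Dh(0)^\top\theta$ of $\nu_i$ has norm at most $C$, and its $\sigma$-component is at least $1/C$. Since $\nabla\phi(0)+\tau_i\nu_i\to0$, the numbers $\tau_i$ converge to some $\tau$. This proves (9) and (7).

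By Lemma 2.5, $A_i\preceq2\kappa I$ on a subspace of codimension at most $r$. Let $V_i$ consist of the vectors $\xi\perp\nu_i$ that $D\hat h(\xi_i)$ maps into this subspace. Then $\dim V_i\ge m-r$. For $\xi\in V_i$, the second derivative of the last term of (10) at $\xi_i$ in the direction $\xi$ is

$$\tau_i\Big(\sum_{j\in J}\theta_{i,j}\,\xi^\top\nabla^2h_j(\xi_i)\xi+(D\hat h(\xi_i)\xi)^\top A_i\,D\hat h(\xi_i)\xi\Big)\le\tau_i\big(C+2\kappa qC^2+o(1)\big)\|\xi\|^2.$$

Let $V$ be a limit of a subsequence of the $V_i$. Then (8) follows from $\nabla^2\tilde\Theta_i(\xi_i)\succeq0$. Finally, $V\perp\nu$ implies $|\sigma|\le C^2\|a\|$ on $V$.

*Case 2. $J=\emptyset$.* Now $0$ is a local minimizer of $\phi$. The same argument, with the last term of (10) omitted, gives (7) and (8) with $\tau=0$ and $V=R^m\times\{0\}$. □

**Proposition 4.2.** *Let $x^*$ be regular for the chart of a cell $M\subset X_0$. If $x^*$ is attained by $L_{N,k}$, then it is stationary and has index at most $\iota(N)$ on $M$.*

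*Proof.* Let $r=\iota(N)$, and choose $\kappa$ so that $\ell$ has no $(\kappa,r+1)$-contact. For large $n$, the local minimizer $x_n$ has a $C$-probe $\Gamma_n$, with $C$ independent of $n$. Lemma 4.1 provides $\tau_n$, $F_n$, and $V_n$.

By (5), the first two derivatives of $\Gamma_n$ at $0$ converge to those of $\gamma_s$. In particular, $\partial_\sigma\Gamma_n(0)\to0$. Hence (7) gives $\tau_n\to0$, and then $D\gamma(s)^\top\nabla f(x^*)=0$.

Along a subsequence, $F_n\to F\in\partial^2f(x^*)$ and $V_n\to V$. The right-hand side of (8) tends to $0$, so $\mathcal H_F(a)\ge0$ whenever $(a,\sigma)\in V$. Since $|\sigma|\le C^2\|a\|$ on $V$, these vectors $a$ form a subspace of dimension at least $m-r$. □

We turn to the lower bound. For an odd positive integer $b$, consider the constraints

$$g_j(s,t)=s_jt^b,\qquad j=1,\dots,q,\quad(s,t)\in R^q\times R.\tag{11}$$

In the region $s>0$ the feasible set is $\{t\le0\}$, with boundary $M_0=\{(s,0):s>0\}$.

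Given $s^*>0$ and an orthogonal projection $\Pi$, we consider positive $C^2$ objectives for which $\varphi(z,t)=f(s^*\odot\exp z,t)$ satisfies

$$\nabla_z\varphi(0)=0,\qquad\partial_t\varphi(0)<0,\qquad H=\nabla_z^2\varphi(0)\text{ is nonsingular and positive definite on }\ker\Pi.\tag{12}$$

One of them is

$$f(s,t)=1-t+\tfrac12u^\top(I-2\Pi)u+R(\|u\|^2+t^2)^2,\qquad u=s/s^*-\mathbf 1,\tag{13}$$

with $R$ so large that $f\ge1/2$. For this coercive polynomial, $(s^*,0)$ is a nondegenerate critical point on $M_0$ whose Morse index is the rank of $\Pi$.

**Lemma 4.3.** *Let $n$ run through an infinite set of positive integers. Let $N_n$ be gauges, let $k_n\in(0,\infty]$ with $\inf_nbk_n>1$, and let $y_n>0$ with $N_n(y_n)=1$. Suppose that $\log N_n(\exp z)$ has an $(n^2,r)$-contact at $\log y_n$ with projection $\Pi_n$, and that $\Pi_n\to\Pi$.*

*If* (11) *and* (12) *hold, then for large $n$ there are vectors $d_n$ and strict local minimizers $x_n$ of $L_{N_n,k_n}(\cdot,d_n)$ such that*

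$$x_n\to(s^*,0),\qquad L_{N_n,k_n}(x_n,d_n)\to f(s^*,0),\qquad d_{j,n}\asymp n^{b-1/k_n}\,y_{j,n}.$$

*Here $\asymp$ means that the ratio is bounded above and away from $0$.*

*Proof.* Let $\theta_n\in\Delta$ be the vector in (4), and put

$$Q_n(\eta)=\theta_n^\top\eta+n^2\|\Pi_n\eta\|^2-\|\eta\|^2.$$

Then $N_n(y_n\odot\exp\eta)\ge\exp Q_n(\eta)$ for $\eta$ near $0$, with equality at $0$.

Let $t_n=1/n$. Since $H$ is nonsingular, the implicit function theorem applies to the equation $\nabla_z\varphi(z,t)=\partial_t\varphi(z,t)\,\omega$ with parameters $(t,\omega)$ near $0$. It gives $z_n\to0$ with

$$\nabla_z\varphi(z_n,t_n)=\partial_t\varphi(z_n,t_n)\,t_n\theta_n/b.$$

Put $s_n=s^*\odot\exp z_n$, $x_n=(s_n,t_n)$, and $d_n=\rho_ny_n/s_n$, where $\rho_n$ will be chosen below.

Near $x_n$ we use the coordinates

$$\eta=\log(s/s_n),\qquad v=t\exp(Q_n(\eta)/b).$$

In these coordinates $N_n(d_n\odot g^+)\ge\rho_nv^b$, with equality at $x_n=(0,t_n)$, and the objective becomes

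$$\psi(\eta,v)=\varphi\big(z_n+\eta,\ v\exp(-Q_n(\eta)/b)\big).$$

At $(0,t_n)$ we have $\nabla_\eta\psi=0$ and $\partial_v\psi\to\partial_t\varphi(0)<0$. The derivatives $\partial_v^2\psi$ and $\partial_v\nabla_\eta\psi$ are bounded in $n$, and

$$\nabla^2_\eta\psi=H+\frac{2n|\partial_v\psi|}{b}\,\Pi_n+o(1).$$

By (12), $H+K\Pi$ is positive definite for some $K$. Hence $\nabla_\eta^2\psi\succeq\delta I$ for some $\delta>0$ and all large $n$. Write $k=k_n$. In the following formulas, $\psi$ and its derivatives without arguments are evaluated at $(0,t_n)$.

*Case 1. $k=\infty$.* Take $\rho_n=n^b\psi$, so that both terms of the Lagrangian agree at $x_n$. If $v>t_n$, then $\rho_nv^b$ exceeds this common value. If $v\le t_n$ and $(\eta,v)$ is near $(0,t_n)$, then

$$\psi(\eta,v)\ge\psi(\eta,t_n)\ge\psi(0,t_n),$$

with equality throughout only at $x_n$.

*Case 2. $k<\infty$.* Take

$$\rho_n=n^{b-1/k}\,\psi\,\Big(\frac{|\partial_v\psi|}{b\psi}\Big)^{1/k}.$$

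Then $\psi(\eta,v)^k+\rho_n^kv^{bk}$ has zero gradient at $(0,t_n)$. Its Hessian there, divided by $k\psi^{k-1}$, has $\eta\eta$-block $\nabla^2_\eta\psi\succeq\delta I$, a bounded mixed block, and $vv$-entry

$$\partial_v^2\psi+(k-1)\frac{(\partial_v\psi)^2}{\psi}+(bk-1)\,n\,|\partial_v\psi|\ \longrightarrow\ +\infty.$$

It is therefore positive definite for large $n$, and $x_n$ is a strict local minimizer. The value of the Lagrangian at $x_n$ is $\psi\,(1+|\partial_v\psi|/(nb\psi))^{1/k}$.

Since $1/k_n<b$, the remaining assertions follow in both cases. □

**Proposition 4.4.** *Let $N$ be definable with $r=\iota(N)\ge1$, and let $0<k\le\infty$. There are an odd integer $b$ and a projection $\Pi$ of rank $r$ such that, for the constraints* (11), *the point $(s^*,0)$ is attained by $L_{N,k}$ whenever $s^*>0$ and* (12) *holds.*

*Proof.* Let $Y_\kappa$ be the set of $y>0$ with $N(y)=1$ such that $\ell$ has a $(\kappa,r)$-contact at $\log y$. By (1), it is nonempty for every $\kappa$. Since $\ell$ is Lipschitz, condition (4) at $\log y$ is equivalent to

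$$\liminf_{\eta\to0}\ \frac{N\big(y\odot(\mathbf 1+\eta+\frac12\eta\odot\eta)\big)-1-\theta^\top\eta-\frac12(\theta^\top\eta)^2-\kappa\|\Pi\eta\|^2}{\|\eta\|^2}\ge0.$$

So the family $Y_\kappa$ is definable, and $\kappa\mapsto\sup_{y\in Y_\kappa}\min_jy_j$ is a positive definable function. By (O3), it exceeds $\kappa^{-\beta}$ for some $\beta>0$ and all large $\kappa$.

Choose $y_n\in Y_{n^2}$ with $\min_jy_{j,n}\ge n^{-2\beta}$, and pass to a subsequence along which the projections converge to some $\Pi$. Take an odd $b>2\beta+1/k$. Lemma 4.3 applies with $N_n=N$ and $k_n=k$, and it gives $\underline d_n\to\infty$. □

Together, Propositions 4.2 and 4.4 give our main result.

**Theorem 4.5.** *Let $N$ be a gauge on $R^q_+$, and let $0<k\le\infty$.*

(i) *For constraints satisfying* (H2), *$X_0$ has a finite partition into $C^2$ submanifolds, depending only on the constraints, with the following property. For every objective satisfying* (H1), *every point attained by $L_{N,k}$ is stationary and has index at most $\iota(N)$ on the manifold containing it.*

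(ii) *Suppose that $N$ is definable and $\iota(N)\ge1$. Then there are $q$ polynomial constraints on $R^{q+1}$ with the following property. For every finite partition of $X_0$ into $C^2$ submanifolds, there is a positive coercive polynomial objective for which $L_{N,k}$ attains a point that is a nondegenerate critical point of Morse index $\iota(N)$ on the manifold containing it.*

*In particular, for definable $N$, the conclusion of* (i) *can be had with index $0$ for all constraints satisfying* (H2) *if and only if $\log N(\exp z)$ has a globally Lipschitz gradient. The best bound is $0$ for $L^k$, $0<k<\infty$, and $q-1$ for $L^\infty$.*

*Proof.* Part (i) follows from Corollary 3.3 and Proposition 4.2.

For (ii), take the constraints of Proposition 4.4. Some member $M$ of the partition is dense in a nonempty open subset of $M_0$. Being locally closed, $M$ contains a nonempty open subset of $M_0$. These points are boundary points of $X_0$, so $\dim M=q$, and $M$ coincides with $M_0$ near one of them, say $(s^*,0)$. Now use the objective (13).

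The last assertions follow from Proposition 2.6. □

*Remark 4.1.* A small $C^2$ perturbation of (13) moves the critical point slightly and preserves (12) at the new point. So the saddle points in (ii) cannot be removed by perturbing the objective.

For the minimax Lagrangian the phenomenon can be seen directly.

*Example 4.1.* Take (11) with $b=1$. The Mangasarian–Fromovitz condition holds on $M_0$. Fix $s^*>0$ and $w>0$. Let $K$ be the set of indices at which $w_js_j^*$ is maximal, and suppose that $|K|=r+1\ge2$. Put $u=s/s^*$, let $\bar u$ be the mean of $u_j$ over $K$, and let $\Pi$ project onto the vectors supported in $K$ with sum $0$. The polynomial

$$f(s,t)=1-t\bar u+(t\bar u)^2+\tfrac12\|u-\mathbf 1\|^2-\|\Pi u\|^2+\|u-\mathbf 1\|^4$$

is positive, and $(s^*,0)$ has Morse index $r$ on $M_0$.

For $0<\epsilon<1/4$, let $x_\epsilon=(s^*,\epsilon)$, and define $\rho$ by $\rho\,\epsilon\max_jw_js_j^*=f(x_\epsilon)$. Suppose that $x$ is near $x_\epsilon$ and $L^\infty(x,\rho w)\le f(x_\epsilon)$. Then $t\max_Ku_j\le\epsilon$, and hence $\epsilon-t\bar u\ge t\|\Pi u\|/(2q)$. Therefore

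$$f(x)-f(x_\epsilon)\ge\tfrac12(\epsilon-t\bar u)-\|\Pi u\|^2+\tfrac12\|u-\mathbf 1\|^2\ge\tfrac14(\epsilon-t\bar u)+\tfrac12\|u-\mathbf 1\|^2,$$

which forces $x=x_\epsilon$. Thus $x_\epsilon$ is a strict local minimizer, and $(s^*,0)$ is attained along the ray through $w$.

On the other hand, for the decomposition by signs of the coordinates, the probes $\Gamma(a,\sigma)=(s+a,t\exp\sigma)$ show that all points of $M_0$ are regular. Hence no $L^k$ with $k<\infty$ attains $(s^*,0)$, along any sequence of parameters. The example also shows that the independence hypothesis of [18, Theorem 5.7] for $k=\infty$ must be read, as in its proof, as applying to all active gradients.

The next example shows that polynomial boundedness cannot be dropped from (H2).

*Example 4.2.* Let $\chi(v)=\exp(-v^{-2})$ for $v>0$ and $\chi(v)=0$ otherwise. The $C^\infty$ constraints $g_{1,2}(s,t)=\chi(t\exp(\pm s))$ are definable in the o-minimal real exponential field, and $X_0=\{t\le0\}$. For any $s^*\in R$, let

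$$f=1-t+t^2-(s-s^*)^2+(s-s^*)^4.$$

Let $0<k<\infty$. In the coordinates $z_{1,2}=\log t\pm s$,

$$(L^k)^k=f^k+p_1(z_1)+p_2(z_2),\qquad p_j(z)=d_j^k\exp(-k\exp(-2z)).$$

At $(s^*,t)$ with small $t>0$, both partial derivatives of $f^k$ equal $\frac12t\,\partial_tf^k\asymp-t$. Choose $d_j$ so that $p_j'$ cancels them. Then $p_j\asymp t^3$, and $d_j\to\infty$ as $t\downarrow0$. Moreover,

$$p_j''=(2k\exp(-2z_j)-2)\,p_j'\asymp1/t,$$

while the Hessian of $f^k$ in $z$ stays bounded. So $(s^*,t)$ is a strict local minimizer. Its limit $(s^*,0)$ has index $1$ on the boundary of $X_0$, although $\iota(\|\cdot\|_k)=0$.

## 5. The choice of the parameters

In this section, we examine two ways of avoiding the saddle points of section 4: keeping the ratios of the parameters fixed, and replacing $L^\infty$ by Lagrangians of growing finite order.

### 5.1. Rays of parameters

Along a fixed ray, saddle points can still be attained, as Example 4.1 shows. However, the rays that do so at a given point are exceptional, and the more so the higher the index.

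**Theorem 5.1.** *Assume* (H2), *and let $N$ be a definable gauge. There is a regular partition of $X_0$ such that, for each $x^*\in X_0$ and $r=1,\dots,q$, there is a definable set $W_r(x^*)\subset R^q_{++}$ of dimension at most $q-r$ with the following property. Let $f$ satisfy* (H1), *let $0<k\le\infty$, and let $w\in R^q_{++}\setminus W_r(x^*)$. If $x^*$ is attained by $L_{N,k}$ along $d_n=\rho_nw$, then $x^*$ has index at most $r-1$ on its stratum.*

*For $L^\infty$ and $1\le r\le q-1$, the bound $q-r$ cannot be lowered.*

*Proof.* Put $G_w(x)=N(w\odot g^+(x))$. Then $L_{N,k}(x,\rho w)$ is the Lagrangian (2) for the single constraint $G_w\le0$, with parameter $\rho$ and the gauge $y\mapsto y$, whose index is $0$. Regularity for $G_w$ is understood with respect to the fibers of one cell decomposition of $R^q\times R^p$ adapted to $(w,x)\mapsto G_w(x)$.

Let $M\subset X_0$ be a cell of dimension $m$. We construct definable sets

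$$R^q_{++}\times M=A_0\supset A_1\supset\cdots$$

such that the fibers of $A_i$ over $w$ have dimension at most $m-i$. Given $A_i$, decompose it into cells. Put into $A_{i+1}$ every cell whose fibers have dimension less than $m-i$. From each remaining cell, put into $A_{i+1}$ the pairs $(w,x)$ such that $x$ is not regular for $G_w$ and the chart of the fiber. By Proposition 3.2, $A_{i+1}$ has the required properties. Note that $A_i=\emptyset$ for $i>m$.

Let $W_r(x)=\{w:(w,x)\in A_r\}$. Since $\dim A_r\le q+m-r$, the points $x\in M$ with $\dim W_r(x)>q-r$ for some $r$ form a definable set of dimension less than $m$. In the proof of Corollary 3.3, remove the relative closure of this set as well. This yields a regular partition on which the dimension bounds hold.

Now let $x^*$ be attained along $\rho_nw$, with $w\notin W_r(x^*)$, and let $M$ be the cell from which its stratum was obtained. Then $(w,x^*)\in A_i\setminus A_{i+1}$ for some $i\le r-1$. So $x^*$ lies on a cell $M'\subset M$ of dimension $m-i$ and is regular there for $G_w$. By Proposition 4.2 for the single constraint $G_w$, some form $\mathcal H_F$ is nonnegative on $T_{x^*}M'$.

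By Proposition 4.2 for the original constraints, $x^*$ is stationary on $M$. Hence the form $\mathcal H_F$ of $M$ restricts to that of $M'$, and it has at most $i$ negative eigenvalues.

For sharpness, take the constraints of Example 4.1 and a point $x^*=(s^*,0)$ near which the stratum coincides with $M_0$. The set $W_r(x^*)$ must contain all $w$ for which exactly $r+1$ of the numbers $w_js_j^*$ are maximal. These $w$ form a set of dimension $q-r$. □

**Corollary 5.2.** *In the setting of Theorem 5.1, suppose that $f$ has at most countably many stationary points on the strata. Then, for almost every $w>0$, every point attained by $L_{N,k}$ along the ray through $w$ has index $0$ on its stratum.*

*Proof.* Attained points are stationary, and the union of the sets $W_1(x^*)$ over the stationary points $x^*$ is null. □

### 5.2. Growing orders

We now allow arbitrary parameters again and let the order vary. We need a Łojasiewicz inequality that is uniform in the weights. Let $G=\max_jg_j$, and let $\nabla_Z$ denote the gradient along the cell $Z(x)$. For $G(x)>0$, put

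$$\delta(x)=\operatorname{dist}\big(0,\ \operatorname{conv}\{\nabla_Z\log g_j(x):j\in J^+(x)\}\big).$$

**Lemma 5.3.** *For every closed ball $B$ there is $\alpha>0$ such that $\delta(x)\ge G(x)^{-\alpha}$ whenever $x\in B$ and $G(x)>0$ is sufficiently small.*

*Proof.* Every $\bar x\in X_0$ is regular on its stratum. For infeasible $x$ near $\bar x$, take the inner product with $\partial_\sigma\Gamma(0)$, where $\Gamma$ is a $C$-probe at $x$. By (5) and (6),

$$\delta(x)\ge C^{-2}\|x-\bar x\|^{-1}.$$

By compactness, the definable function $v\mapsto\inf\{\delta(x):x\in B,\ 0<G(x)\le v\}$ therefore tends to $+\infty$ as $v\downarrow0$. Either it equals $+\infty$ for small $v$, or (O3) applies and gives the result. □

**Theorem 5.4.**

(i) *Assume* (H1) *and* (H2), *and fix a regular partition. Let $0<k_n<\infty$ and $\underline d_n\to\infty$. Let $x_n\to x^*$ be local minimizers of $L^{k_n}(\cdot,d_n)$ with bounded values $L^{k_n}(x_n,d_n)$. If $k_n=O(\underline d_n^{\,\epsilon})$ for every $\epsilon>0$, then $x^*$ is stationary and has index $0$ on its stratum.*

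(ii) *Let $q\ge2$ and $\epsilon>0$. For the constraints* (11) *with an odd $b>2/\epsilon$, every point of $M_0$ has the following property. For some positive coercive polynomial objective, it has Morse index $q-1$ on $M_0$ and is the limit of strict local minimizers of $L^{k_n}(\cdot,d_n)$ with bounded values, where $\underline d_n\to\infty$ and $k_n\le\underline d_n^{\,\epsilon}$.*

*Proof.* (i) We have $G(x_n)\le L^{k_n}(x_n,d_n)/\underline d_n$, so $x^*\in X_0$. By Proposition 2.6(ii), Lemma 4.1 applies at $x_n$ with $r=0$ and $\kappa=k_n$. The proof of Proposition 4.2 gives $\tau_n\to0$, and it goes through unchanged provided that $k_n\tau_n\to0$.

If $x_n$ is feasible, then $\tau_n=0$. Otherwise, $L^{k_n}(\cdot,d_n)$ is differentiable on $Z(x_n)$, and stationarity reads

$$\nabla_Zf(x_n)+\tau_n'\sum_{j\in J}\theta_j\nabla_Z\log g_j(x_n)=0.$$

Here $J=J^+(x_n)$, $\theta=\nabla\ell_J(h(0))$, and $\tau_n'=f(x_n)^{1-k_n}\sum_{j\in J}(d_{j,n}g_j(x_n))^{k_n}$. Take the inner product with $\partial_\sigma\Gamma_n(0)$ and compare with (9). In view of (6), this shows that $\tau_n=\tau_n'$. Lemma 5.3, applied to a ball about $x^*$, now yields

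$$\tau_n\le\frac{\|\nabla f(x_n)\|}{\delta(x_n)}=O(\underline d_n^{\,-\alpha}).$$

Hence $k_n\tau_n\to0$.

(ii) Let $k_n=2qn^2$, $N_n=\|\cdot\|_{k_n}$, and $y_n=q^{-1/k_n}\mathbf 1$. By Proposition 2.6(ii), there is an $(n^2,q-1)$-contact at $\log y_n$, with $\Pi$ the projection onto $\mathbf 1^\perp$. Apply Lemma 4.3 to the objective (13). It gives $\underline d_n\asymp n^b$, so $k_n\le\underline d_n^{\,\epsilon}$ for large $n$. □

Since the point of $M_0$ in (ii) is arbitrary, no finite partition restores index $0$ there, by the argument used for Theorem 4.5(ii).

## Appendix. Proof of Proposition 3.2

Conditions (5) and (6) involve only the first two derivatives at $0$ of $\Gamma$, read in the chart of $Z(x)$. We may therefore restrict attention to probes that are quadratic polynomials in that chart. The derivatives of $\log(g_j\circ\Gamma)$ are rational functions of $g_j\circ\Gamma$ and its derivatives. Hence regularity is a definable property, also in the presence of parameters.

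Call a set $B\times(0,\epsilon)$ a *strip* if $B\subset R^m$ is a nonempty open box, or a point when $m=0$. We shall use the following shrinking principle repeatedly. Given a finite definable partition of a strip and finitely many definable functions on it, some smaller strip lies in one member of the partition and makes all the functions $C^2$. To see this, apply (O1), take the lowest cell above $t=0$ over an open cell of the base, and restrict to a box with compact closure in that open cell.

**Lemma A.1.** *Let $u(s,t)$ be definable on a strip, with $u(s,t)\to0$ as $t\downarrow0$ for each $s$. Then, on a smaller strip, $\partial_{s_i}u\to0$ for all $i$ and $t\,\partial_tu\to0$ as $t\downarrow0$, for each $s$.*

*Proof.* Shrink so that $u$ is $C^2$. The limits exist by (O2). A nonzero limit of $t\,\partial_tu$ would make $u(s,\cdot)$ unbounded near $0$.

After shrinking, $l(s)=\lim_{t\downarrow0}\partial_{s_i}u(s,t)$ is continuous or identically $\pm\infty$. Suppose that $l\not\equiv0$. Changing the sign of $u$ if necessary, we have $l>\beta>0$ on a smaller box. By the shrinking principle, $\partial_{s_i}u>\beta$ on a smaller strip. Integrating along a fixed segment in the $s_i$-direction and letting $t\downarrow0$ contradicts $u\to0$. Repeat this for each $i$. □

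**Lemma A.2.** *Let $u$ be as in Lemma A.1, and put $u_{s,t}(a,\sigma)=u(s+a,t\exp\sigma)$. On a smaller strip, either $u\equiv0$, or $u$ has no zeros and there is $\alpha>0$ such that, for each $s$,*

$$\langle u_{s,t}\rangle=O(|u(s,t)|),\qquad\frac{t\,\partial_tu(s,t)}{u(s,t)}\to\alpha\qquad\text{as }t\downarrow0.$$

*Proof.* By the shrinking principle, we may assume that $u\equiv0$ or that $u$ has no zeros. In the second case, (O3) and further shrinking give

$$u(s,t)=t^\alpha\big(c(s)+v(s,t)\big),$$

where $c$ is $C^2$ and nowhere zero, and $v$ is definable with $v\to0$. Since $u\to0$, we have $\alpha>0$.

Apply Lemma A.1 to $v$, and then to $\partial_{s_i}v$ and $t\,\partial_tv$. On a smaller strip, all derivatives of $v$ of order at most two with respect to $(s,\log t)$ tend to $0$. Both assertions follow by differentiating the displayed formula. □

Suppose now that no point of $\gamma(B)$ is regular, for some box $B\subset U$. Taking $C=1/t$ in Definition 3.1 and using (O2), we obtain a definable map $x(s,t)$ on $B\times(0,1)$ such that $\|x(s,t)-\gamma(s)\|<t$ and $x(s,t)$ has no $(1/t)$-probe relative to $x^*=\gamma(s)$. Shrink the strip so that $x$ is $C^2$ and takes its values in a single cell $Z$.

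The coordinates of $x(s,t)-\gamma(s)$ tend to $0$ as $t\downarrow0$. So does $g_j(x(s,t))$ for each $g_j$ that is positive on $Z$, because $g_j$ is continuous and $\gamma(s)\in X_0$. Apply Lemma A.2 to all these functions, and fix $s$ in the resulting box. Then

$$\Gamma(a,\sigma)=x(s+a,\,t\exp\sigma)$$

satisfies (5) and (6) at $x(s,t)$ for all small $t$, with a constant $C$ independent of $t$. For $t<1/C$ it is also a $(1/t)$-probe, which is a contradiction. □
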